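# A Near-Minimax Approximate Dynamic Programming Algorithm for Economic Dispatch with Several Storage Devices and Dual-Price Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze a pure exploitation algorithm for finite-horizon stochastic linear programs whose periods are coupled through $d$ storage devices. The value functions need not be separable or smooth, and the noise distribution is unknown. We assume a finite Markov information state, feasibility from every storage level, and a known bound on the marginal value of stored energy. The algorithm solves one linear program per period and learns only from its dual solution. Its expected regret over $N$ iterations is $O(N^{(d+1)/(d+3)}(\log N)^{2/(d+3)})$, and no algorithm restricted to such local feedback has a smaller worst-case exponent. The upper and lower bounds also agree in the horizon and the number of information states. On any fixed model with finite support, the regret is $O(\sqrt{N\log N})$. Along a sequence of randomly saved approximations, the limiting slopes and decisions are almost surely optimal. By comparison, the convergence theorem of Nascimento and Powell covers one device, gives no rate, and assumes a condition on the iterates. Each of our updates is a convex program whose size is polynomial in $N$ for fixed $d$.

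---

We study how to learn a dispatch policy for a power system with several storage devices while always taking the decision that currently looks best. Reservoirs on one river, or batteries behind shared transmission lines, cannot be valued one at a time, since the worth of energy in each depends on what the others hold.

Let $R_t\in[0,1]^d$ be the storage levels at the end of period $t$, and let $W_t$ summarize what is known about future wind, demand and prices. In each period, random data $\xi_t$ define a linear program in a dispatch vector $x$ and the new storage levels $y$. Optimal decisions satisfy

$$V_t^*(r,\xi_t)=\max_{(x,y)\in\mathcal X(r,\xi_t)}\big\{c_t\cdot x+V_t(y,W_t)\big\},\qquad V_t(y,w)=\mathbb E\big[V^*_{t+1}(y,\xi_{t+1})\mid W_t=w\big],\tag{1}$$

for $t=0,\dots,T$, with $V_T=0$. A pure exploitation algorithm replaces $V_t$ by a concave approximation, follows the resulting decisions along a sample path, and corrects the approximation using the marginal values it meets.

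Nascimento and Powell (2012, 2013), hereafter N&P, analyze such an algorithm, SPAR-Storage, for $d=1$ and finitely many outcomes. They build on Powell et al. (2004) and Nascimento and Powell (2009). Their Theorem 1 states that the slopes adjacent to states visited infinitely often converge almost surely to the true slopes, and they deduce that limiting decisions are optimal. The theorem gives no rate, and it assumes a condition on the iterates, numbered (28)–(29) in the 2012 version. Its proof relies on the ordering of scalar slopes. For several devices, Salas and Powell (2018) study separable approximations numerically. Jiang and Powell (2015) prove convergence for multidimensional monotone value functions, but need every state to be visited infinitely often.

Finite-time guarantees are known when the algorithm has more access to the model. Liang et al. (2026) and Maran et al. (2026) prove regret of order $\sqrt N$ for greedy methods with exogenous noise. They take the controlled dynamics and rewards as known. Values are then recomputed at every state of a finite table or, in Liang et al., at the anchor states of a linear architecture under further structural assumptions.

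Stochastic dual dynamic programming (Pereira and Pinto, 1991) works along trajectories, but each cut requires an expectation over the next period. For stagewise independent noise, Lan (2022) and Zhang and Sun (2022) give iteration bounds that grow like $\epsilon^{-d}$ in the accuracy $\epsilon$. With randomly sampled trajectories, Leclère (2026) bounds by $O(T\epsilon^{-(d+1)})$ the expected number of iterations whose error per period is at least $\epsilon$.

We keep the economy of N&P's scheme, which uses one sample path per iteration and only local marginal values, and we determine the best regret exponent for every $d$. Suppose that $W_t$ takes values in a finite set $\mathcal W$, that dispatch is feasible from every storage level, and that marginal values are bounded by a known $L$. We construct a pure exploitation algorithm with expected regret at most

$$1125\,d^4\,L\,T\,N^{\frac{d+1}{d+3}}\big(|\mathcal W|\log 2N\big)^{\frac2{d+3}}.$$

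For $N\ge|\mathcal W|$, every algorithm with local feedback, whether or not it explores, has worst-case expected regret at least

$$\tfrac1{256}\,L\,T\,N^{\frac{d+1}{d+3}}|\mathcal W|^{\frac2{d+3}}.$$

For fixed $d$, $L$ and $|\mathcal W|$, an average loss of $\epsilon$ per period is therefore reached after $O(\epsilon^{-(d+3)/2}\log(1/\epsilon))$ sample paths, without computing any expectation. On each fixed model with finitely many outcomes, the same algorithm has regret $O(\sqrt{N\log N})$.

There are three restrictions. First, the results concern a new algorithm, not SPAR-Storage. Its update has $N^{O(d^3)}$ variables, and we make no claim of practical speed. Second, the lower bound does not apply to methods that can re-solve a period from arbitrary storage levels. Third, our almost sure statement concerns approximations saved at random iterations. It identifies the slope vector used by the dispatch, whereas N&P identify both adjacent slopes along the whole sequence.

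Section 1 sets up the model and the feedback. Section 2 introduces our measure of error in the slopes, and section 3 gives the algorithm. Section 4 contains the upper and lower bounds, and section 5 is a summary. The longer proofs are in the appendix.

## 1 The model

Let $Y=[0,1]^d$, $T\ge1$, and fix $R_{-1}\in Y$. The exogenous variable $\xi_t$ consists of $W_t\in\mathcal W$ and the data $(c_t,A^x_t,A^y_t,A^r_t,b_t)$ of a linear program. Given $\xi_0,\dots,\xi_t$, the law of $\xi_{t+1}$ depends only on $t$ and $W_t$. We disregard pairs $(t,w)$ of probability zero. From incoming storage $r$, the feasible set is

$$\mathcal X(r,\xi_t)=\{(x,y):A^x_tx+A^y_ty\le b_t+A^r_tr\},$$

whose rows imply $y\in Y$. Choosing $(x_t,R_t)\in\mathcal X(R_{t-1},\xi_t)$ earns $c_t\cdot x_t$, and we maximize expected total earnings. Inflows are part of $b_t$, and discounting is part of $c_t$. We assume throughout:

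**(A1)** $\mathcal X(r,\xi_t)$ is nonempty and bounded for all $r\in Y$ and all values of $\xi_t$. The largest feasible value of $|c_t\cdot x|$ over $r\in Y$ is integrable.

**(A2)** A number $L>0$ is known such that $|V_t^*(r,\xi_t)-V_t^*(r',\xi_t)|\le L\|r-r'\|_1$ for all $t$, $\xi_t$ and $r,r'\in Y$.

For example, (A2) holds if incoming energy can be bought or spilled at each device for a penalty of $L$ per unit. We call the model *finite* if every $\xi_t$ takes finitely many values. After rescaling the capacity, N&P's model is finite with $d=1$.

| | N&P | This paper |
|---|---|---|
| Storage | One device, discretized | $d$ devices, continuous |
| Noise | Finite support | Any law, finite $\mathcal W$ |
| Condition on the iterates | Assumed | None |
| Bound on marginal values | Not an input | An input |
| Rate | None | Minimax up to a logarithm for fixed $d$ |

*Table 1: The two settings and their guarantees.*

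An algorithm sees $R_{t-1}$ and $W_t$. It submits an approximation $\bar V(y)=\min_p\{F(p)+p\cdot y\}$ with finitely many slope vectors $p$. A solver then solves

$$\max\ c_t\cdot x+\nu\quad\text{subject to}\quad (x,y)\in\mathcal X(r,\xi_t),\qquad \nu\le F(p)+p\cdot y\ \text{ for all }p,\tag{2}$$

with $r=R_{t-1}$. Let $\eta\ge0$ and $\mu\ge0$ be optimal multipliers of the two groups of constraints. The solver returns the optimal value, $x$, $y$, $\mu$, and the marginal value of incoming storage, $v=(A_t^r)^\top\eta$. It may break ties by any fixed measurable rule.

An algorithm is *local with radius $\rho$* if it learns about $\xi_t$ only through $W_t$ and such calls in period $t$, made from levels $r\in Y$ with $\|r-R_{t-1}\|_\infty\le\rho$. It may randomize and make any finite number of calls, and it implements one of the solutions obtained from $r=R_{t-1}$. SPAR-Storage is local with radius equal to its breakpoint spacing. Our algorithm makes one call and has radius zero.

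Iterations $n=1,2,\dots$ use independent copies of $(\xi_0,\dots,\xi_T)$. The loss from one decision and the regret are

$$\Delta_t^n=V_t^*(R^n_{t-1},\xi^n_t)-c_t^n\cdot x_t^n-V_t(R_t^n,W_t^n)\ge0,\qquad \mathrm{Reg}(N)=\sum_{n=1}^N\sum_{t=0}^T\Delta_t^n.$$

By (1), the value functions cancel in expectation. Thus $\mathbb E\,\mathrm{Reg}(N)$ is $N$ times the optimal expected earnings, less the algorithm's expected earnings.

## 2 The Optimal Value Functions

We need only the following standard structure.

**Proposition 1.** *The functions $V_t^*(\cdot,\xi_t)$ and $V_t(\cdot,w)$ are concave and $L$-Lipschitz for $\|\cdot\|_1$. In a finite model they are minima of finitely many affine functions, so (A1) alone implies that a finite $L$ exists.*

**Proof:** Use backward induction. Partial maximization over a convex set preserves concavity, as does expectation. The Lipschitz bound passes from (A2) through the expectation. In a finite model, (1) is a linear program with $r$ in its right-hand side, so its value is polyhedral in $r$. Finite averages preserve this property. ∎

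For a continuous concave function $U$ on $Y$, define the *gap*

$$\Gamma(U;y,p)=\max_{y'\in Y}\big\{U(y')-U(y)-p\cdot(y'-y)\big\}\ge0.\tag{3}$$

It is jointly continuous, and convex in each of $y$ and $p$. It vanishes exactly when $p$ is a supergradient of $U$ at $y$, relative to $Y$. For any $u\in Y$,

$$\Gamma(U;y,p)=\Gamma(U;u,p)+U(u)-U(y)-p\cdot(u-y).\tag{4}$$

The multipliers $\mu$ in (2) sum to one. The slope vector that the dispatch uses for outgoing storage is $\lambda_t^n=\sum_p\mu^n_t(p)\,p$, and we measure its error by

$$\Phi_t^n=\Gamma\big(V_t(\cdot,W_t^n);R_t^n,\lambda_t^n\big).$$

## 3 The Block-Bid Algorithm

We divide all earnings by $L$, so that $L=1$. The factor $L$ is restored in the statements of the theorems.

SPAR-Storage fixes a grid of storage levels and learns a price at each. We fix a grid of price vectors and learn how much to store at each. Every pair $(t,w)$ with $t<T$ has its own approximation, and at $t=T$ we submit $\bar V=0$. The updates of a pair are divided into *epochs* of lengths $K=2,4,8,\dots$. In an epoch of length $K$, put

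$$h=1/K,\qquad \Lambda=[-1,1]^d,\qquad G=\Lambda\cap h\mathbb Z^d,\qquad G_i=\{p\in G:p_i<1\}.$$

For $F:G\to\mathbb R$ and $p\in G_i$, let $D_iF(p)=(F(p)-F(p+he_i))/h$, where $e_i$ is the $i$th unit vector.

A *region* is an intersection of at most $d+1$ closed half-spaces of $\mathbb R^d$. A *block* is a triple $j=(i,P,\alpha)$ consisting of a device $i$, a nonempty intersection $P$ of $G_i$ with a region, and a stepsize $\alpha=\alpha_j\in\{1/4,1/8,\dots,1/(2K)\}$. Let $J$ be the number of blocks. A weight $\theta_j\ge0$ is a bid to store $\theta_j$ units in device $i$ when prices lie in $P$.

Let $\mathcal C$ be the polyhedral cone of vectors $\theta\ge0$ for which some $F$ satisfies

$$D_iF(p)=\sum_{j=(i,P,\alpha):\,p\in P}\theta_j\qquad\text{for all }i\text{ and }p\in G_i.\tag{5}$$

We call $F$ the *potential* of $\theta$. It is unique up to a constant, which affects no decision. The algorithm submits the concave piecewise linear function

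$$\bar V(y)=\min_{p\in G}\{F(p)+p\cdot y\}.$$

The update uses the multipliers $\mu=\mu^n_t$ and the next period's marginal value $v^n_{t+1}$. Let $\hat v=\hat v^n_{t+1}$ be that vector with each coordinate clipped to $[-1,1]$. For $p\in G$, define

$$p^{(i)}=p\ \text{ if }\hat v_i>p_i,\qquad p^{(i)}=p-he_i\ \text{ if }\hat v_i<p_i.$$

In a tie, take either of these points that belongs to $G_i$. Because of the clipping, $p^{(i)}\in G_i$ in all cases. The signal for block $j=(i,P,\alpha)$ is

$$g_j=\sum_{p\in G}\mu(p)\,(\hat v_i-p_i)\,\mathbf 1\{p^{(i)}\in P\}\in[-2,2].\tag{6}$$

A bid grows when stored energy turns out to be worth more than its price. Such a change can violate (5), so it is followed by a projection:

$$\Pi_{\mathcal C}(z)=\arg\min_{\theta\in\mathcal C}\mathcal D(\theta,z),\qquad \mathcal D(\theta,z)=\sum_j\frac1{\alpha_j}\Big(\theta_j\log\frac{\theta_j}{z_j}-\theta_j+z_j\Big).\tag{7}$$

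Each epoch starts from the projection of $z^0$, where $z_j^0=\alpha_j/J$.

> **STEP 0:** For each $(t,w)$ with $t<T$, take $K=2$ and $\theta=\Pi_{\mathcal C}(z^0)$. Begin with $n=1$.
>
> **STEP 1:** Start a new sample path from $R^n_{-1}=R_{-1}$. For $t=0,\dots,T$, carry out steps 2 and 3.
>
> **STEP 2:** Solve (2) from $R^n_{t-1}$ with the approximation of $(t,W_t^n)$. Record $x_t^n$, $R_t^n$, $\mu_t^n$ and $\hat v_t^n$.
>
> **STEP 3:** If $t>0$, update the pair $(t-1,W^n_{t-1})$:
> - **3a:** Compute $g$ from $\mu^n_{t-1}$ and $\hat v^n_t$ by (6).
> - **3b:** Put $z_j=\theta_j(1+\alpha_jg_j)$ for every block.
> - **3c:** Replace $\theta$ by $\Pi_{\mathcal C}(z)$.
> - **3d:** If the epoch has had $K$ updates, double $K$ and restart from $\Pi_{\mathcal C}(z^0)$.
>
> **STEP 4:** Return to step 1 for iteration $n+1$.

*Figure 1: The Block-Bid algorithm.*

Half-spaces have VC dimension $d+1$. By the lemma of Sauer (1972), they cut at most $(|G|+1)^{d+1}$ subsets from $G_i$. Since $|G|+1\le K^{3d}$, we have $J\le d(\log_2K)K^{12d^3}$, and hence

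$$\log(2KJ)\le\ell:=16d^3\log K.\tag{8}$$

The size of (7) is therefore polynomial in $K$ for fixed $d$, and it does not depend on the dimension of $x$.

For the almost sure results, draw $\tau_k$ uniformly from $\{2^{k-1}+1,\dots,2^k\}$ for each $k\ge1$, independently of the sample paths. Save all the approximations in force at the start of iteration $\tau_k$. This has no effect on learning. For a scenario $\omega=(\xi_0,\dots,\xi_T)$, a superscript $[k]$ denotes the quantities obtained by running step 2 along $\omega$ with the $k$th saved approximations.

The update in step 3b is due to Cesa-Bianchi et al. (2007). Combining several stepsizes through a weighted entropy is a known technique in online learning; see Chen et al. (2021). The choice of $p^{(i)}$ is the upwind rule of numerical control (Kushner and Dupuis, 2001).

## 4 Convergence Analysis

Theorem 1 bounds the cumulative gap of the slopes and gives almost sure convergence. Proposition 3 transfers these statements to the decisions. Theorem 2 shows that the regret exponent is optimal for local algorithms.

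### 4.1 Outline of the Convergence Proofs

Linear programming duality shows that the gap passed back to period $t-1$, plus the loss in period $t$, is at most the gap in period $t$. Errors therefore add over the horizon and are not amplified. This resembles the value-loss accounting of turnpike theory (McKenzie, 1976).

Apart from martingale noise, each period contributes an error that is linear in a *reference bid*, which assigns nearly optimal storage levels to each price vector. Suppose the reference has accuracy $\epsilon$ and is a sum of blocks of total weight $M$. Over an epoch, the algorithm then keeps the error to order $K\epsilon+\sqrt{KM\log K}$.

The main step is to bound $M$. An $\epsilon$-approximation of a concave function can need order $\epsilon^{-d/2}$ affine pieces (Dudley, 1974), and that count would give the exponent $(d+2)/(d+4)$. However, $M$ adds up the jumps between neighboring pieces, and these are small on average. We prove $M=O(\epsilon^{-(d-1)/2})$ for every continuous concave function, which gives the exponent $(d+1)/(d+3)$.

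### 4.2 Technical Elements

For a finite set $Q\subset\mathbb R^d$, let $\mathcal K(Q,M)$ be the set of maps on $Q$ of the form

$$p\mapsto\sum_{i,P}\theta_{i,P}\,\mathbf 1\{p\in P\}\,e_i,$$

where the sum is over devices and finitely many regions, and the weights are nonnegative with total at most $M$. Regions have finitely many intersections with $Q$. Hence $\{(u,M):u\in\mathcal K(Q,M)\}$ is a finitely generated cone, and in particular it is closed under expectations.

Let $V$ be continuous and concave on $Y$. A map $u:\Lambda\to Y$ is an *$(\epsilon,M)$-reference* for $V$ if $u=-\nabla f$ for a continuously differentiable $f$, and

- **(R1)** $\Gamma(V;u(p),p)\le d\epsilon$ for all $p\in\Lambda$;
- **(R2)** each $u_i$ is $(1/\epsilon)$-Lipschitz in $p_i$;
- **(R3)** the restriction of $u$ to any finite $Q\subset\Lambda$ belongs to $\mathcal K(Q,M)$.

**Proposition 2.** *Let $V$ be continuous and concave on $Y$, and let $0<\epsilon\le1$.*

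*(a) $V$ has an $(\epsilon,\kappa_d\,\epsilon^{-(d-1)/2})$-reference, where $\kappa_d=(5d^{3/2})^{d+1}$.*

*(b) If $V$ is polyhedral, it has an $(\epsilon,M_V)$-reference, where $M_V<\infty$ does not depend on $\epsilon$.*

References appear only in the analysis. For each $(t,w,K)$, fix a deterministic $(\epsilon,M)$-reference for $V_t(\cdot,w)$ with $M\ge d$. At iteration $n$ and time $t<T$, let $u$ and $\epsilon$ belong to $(t,W_t^n)$ and its current epoch. Define

$$\mathcal E_t^n=d\epsilon+\sum_p\mu_t^n(p)\,(\hat v^n_{t+1}-p)\cdot(u(p)-R_t^n),$$

$$\chi_t^n=\sum_p\mu_t^n(p)\Big[V_t(u(p),W_t^n)-V_t(R^n_t,W_t^n)-V^*_{t+1}(u(p),\xi^n_{t+1})+V^*_{t+1}(R_t^n,\xi^n_{t+1})\Big].$$

For $0\le t\le T$, the gap of the clipped marginal value is

$$\Psi_t^n=\Gamma\big(V_t^*(\cdot,\xi_t^n);R^n_{t-1},\hat v_t^n\big).$$

Let $\mathcal F_t^n$ be generated by the earlier iterations and $\xi^n_0,\dots,\xi^n_t$. The multipliers $\mu_t^n$, the level $R_t^n$ and the reference are $\mathcal F_t^n$-measurable. By (1) and (A2),

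$$\mathbb E[\chi_t^n\mid\mathcal F_t^n]=0,\qquad|\chi_t^n|\le2d.\tag{9}$$

### 4.3 Rate and almost sure convergence of the slopes

Three lemmas lead to the theorem. Each holds on every sample path.

**Lemma 1.** *For $0\le t\le T$, $\ \Delta_t^n+\Psi_t^n\le\Phi_t^n$.*

Thus a wrong slope can cause a loss now or a wrong marginal value for the preceding period, but the two effects together do not exceed its gap.

**Lemma 2.** *For $t<T$, $\ \Phi_t^n\le\Psi^n_{t+1}+\mathcal E_t^n+\chi_t^n$.*

This separates the inherited error from the error of learning and the noise.

**Lemma 3.** *Consider an epoch of length $K$ of a pair $(t,w)$, with an $(\epsilon,M)$-reference and $M\ge d$. The sum of $\mathcal E^n_t$ over any initial part of the epoch is at most*

$$d\epsilon K+d/\epsilon+1+6\sqrt{dKM\ell}.\tag{10}$$

This bound does not depend on which storage levels are visited, so no exploration is needed.

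**Theorem 1.** *Assume (A1)–(A2), and run the Block-Bid algorithm. Let*

$$B(N)=1125\,d^4\,L\,T\,N^{\frac{d+1}{d+3}}\big(|\mathcal W|\log2N\big)^{\frac2{d+3}}.\tag{11}$$

*In a finite model one may instead take*

$$B(N)=140\,d^2\,L\,T\sqrt{M^*|\mathcal W|\,N\log2N},\tag{12}$$

*where $M^*$ is the largest of $d$ and the constants $M_V$ of the functions $V_t(\cdot,w)/L$. Put $\delta_k=k^22^{-k}B(2^k)$, which tends to zero. For each $t=0,\dots,T$:*

*(a) For every $N$, the sum $\sum_{n=1}^N\big(\Phi_t^n+\sum_{s>t}\Delta_s^n\big)$ has expectation at most $B(N)$. For $0<\delta<1$, it is at most $B(N)+2dL\sqrt{2NT\log(1/\delta)}$ with probability at least $1-\delta$.*

*(b) With probability one, the following holds for almost every scenario $\omega$. We have $\Phi_t^{[k]}(\omega)=o(\delta_k)$, and at every accumulation point $(R^*,\lambda^*)$ of $(R_t^{[k]}(\omega),\lambda_t^{[k]}(\omega))$, the vector $\lambda^*$ is a supergradient of $V_t(\cdot,W_t(\omega))$ at $R^*$.*

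In a finite model, part (b) covers every scenario of positive probability. The algorithm does not need to know whether (12) applies.

### 4.4 Optimality of the Decisions

**Proposition 3.** *Under the assumptions of Theorem 1, $\mathbb E\,\mathrm{Reg}(N)\le B(N)$, and $\mathrm{Reg}(N)$ satisfies the tail bound in Theorem 1(a). Moreover, with probability one:*

*(a) the expected earnings of the $k$th saved policy are within $o(\delta_k)$ of the optimum;*

*(b) for almost every scenario and every $t$, each accumulation point $(r^*,x^*,y^*)$ of $(R^{[k]}_{t-1},x_t^{[k]},R_t^{[k]})$ is such that $(x^*,y^*)$ attains the maximum in (1) at $r=r^*$.*

**Proof:** Lemma 1 gives $\Delta_0^n\le\Phi_0^n$, so the regret bounds follow from Theorem 1(a) with $t=0$.

The loss of the $k$th saved policy is $X_k=\int\sum_t\Delta_t^{[k]}(\omega)\,\mathbb P(d\omega)\ge0$. The sample path of an iteration is independent of the approximations it uses, and $\tau_k$ is uniform. Therefore $\mathbb EX_k\le2^{1-k}B(2^k)$. It follows that $\mathbb E\sum_kX_k/\delta_k<\infty$, which proves (a).

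For (b), Lemma 1 and Theorem 1(b) give $\Delta_t^{[k]}(\omega)\to0$. The constraints are closed in $(r,x,y)$, so $(x^*,y^*)\in\mathcal X(r^*,\xi_t)$. Continuity gives $c_t\cdot x^*+V_t(y^*,W_t)=V_t^*(r^*,\xi_t)$. ∎

### 4.5 Optimality of the Rate

**Theorem 2.** *Fix $d,T\ge1$, $L>0$, a finite set $\mathcal W$ and $N\ge|\mathcal W|$. Put $m=\lceil(N/|\mathcal W|)^{1/(d+3)}\rceil$. For every local algorithm with radius at most $1/(4m)$, there are a finite model satisfying (A1)–(A2) and a tie-breaking rule for which*

$$\mathbb E\,\mathrm{Reg}(N)\ge\tfrac1{256}\,L\,T\,N^{\frac{d+1}{d+3}}\,|\mathcal W|^{\frac2{d+3}}.$$

The ratio of (11) to this bound is $O(d^4(\log2N)^{2/(d+3)})$. The hard model grows with $N$, so there is no conflict with (12). In that model, operating constraints fix the levels of $d-1$ devices at a random lattice point. Each lattice point poses a separate estimation problem for the remaining device.

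## 5 Summary

Pure exploitation can learn optimal dispatch decisions for any number of coupled storage devices, given a finite information state and assumptions (A1)–(A2). With local feedback, the minimax regret exponent is $(d+1)/(d+3)$, and exploration cannot reduce it. Our algorithm attains this exponent by learning storage quantities as functions of prices, and every dispatch remains a linear program.

We leave open whether the logarithm in (11) can be removed, whether a much smaller family of blocks suffices, and whether the same rate is compatible with convergence of every iterate.

## Appendix

### Notation

- $\Delta_t^n$: loss from a decision.
- $\Phi_t^n$, $\Psi_t^n$: gaps of the outgoing slope $\lambda_t^n$ and the incoming marginal value $\hat v_t^n$.
- $\mathcal E_t^n$, $\chi_t^n$: learning error and noise, both $\mathcal F^n_{t+1}$-measurable.
- $\theta$, $F$: block weights and their potential.
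- $u=-\nabla f$: a reference, with accuracy $\epsilon$ and total weight $M$.

### Proof of Proposition 2

The proof uses several known tools. The inequality in step 3 is that of Kalai and Vempala (2006). Step 4 uses the continuous Gumbel-max construction (Maddison et al., 2014). Counting vertices by the Mecke formula is standard in stochastic geometry (Schneider and Weil, 2008). Bounding the integral of a covariance determinant through the gradient of the log-Laplace transform is an idea of Klartag (2006).

**Step 1: polyhedral functions.** Let $\varphi(p)=\max_l(a_l-p\cdot y_l)$ for finitely many distinct pairs $(y_l,a_l)\in Y\times\mathbb R$. Write $y(p)$ for the maximizing $y_l$ when it is unique.

Fix a cube $[-b,b]^d$. The full-dimensional subsets of the cube on which one piece is maximal are the cells of a polyhedral subdivision. Call the facets of the cells *walls*. A wall separating cells with vectors $y$ and $y'$ has weight $\|y-y'\|_1$, and a wall on the boundary of the cube has weight 1. A *flag* of a wall is a chain of its faces of dimensions $0,\dots,d-1$. Let $M(\varphi)$ be the sum, over all walls, of the weight times the number of flags. We claim that

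$$y(\cdot)|_Q\in\mathcal K(Q,M(\varphi))\tag{13}$$

for every finite subset $Q$ of the cube on which the maximizer is unique.

Subdivide each wall barycentrically, which gives one $(d-1)$-simplex per flag. Fix $i$. If a simplex $\sigma$ is not parallel to $e_i$, its shadow $\sigma-\mathbb R_+e_i$ is a region, bounded by the hyperplane of $\sigma$ and at most $d$ sides.

For almost every $p$, the segment from $p$ in direction $e_i$ to the boundary of the cube meets walls only transversally, in the relative interiors of these simplices. By convexity, $y_i=-\partial_i\varphi$ is nonincreasing along the segment. So $y_i(p)$ equals its value in the last cell plus the drops at the inner walls crossed.

Give the shadow of a simplex in an inner wall the weight $|y_i-y_i'|$. Give the shadow of a simplex in the facet $p_i=b$ the value of $y_i$ on the adjacent cell, which is at most 1. Then $y_i(p)$ is the total weight of the shadows containing $p$, for almost every $p$. Summed over $i$, the weights total at most $M(\varphi)$.

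To pass to $Q$, apply the map $p\mapsto(1-\gamma)p+\tau$ with $\|\tau\|_\infty<\gamma b$. For small $\gamma>0$ it preserves the maximizers at the points of $Q$. For almost every $\tau$ it moves all these points off the exceptional null set. Preimages of regions under this map are regions, which proves (13).

**Step 2: proof of (b).** If $V$ is polyhedral, $\varphi(p)=\max_{y\in Y}\{V(y)-p\cdot y\}$ has the form in step 1. Let $M_V=M(\varphi)$ for the cube $[-2,2]^d$. Let $\zeta$ be uniform on $[-\frac12,\frac12]^d$ and put $f(p)=\mathbb E\varphi(p+\epsilon\zeta)$. Then $f$ is continuously differentiable, and $u(p)=\mathbb Ey(p+\epsilon\zeta)\in Y$.

Since $y(p')$ maximizes $V(y)-p'\cdot y$, we have $\Gamma(V;y(p'),p)\le\|p'-p\|_1$. Convexity of $\Gamma$ in its storage argument gives (R1). Shifting a cube of side $\epsilon$ by $s$ along an axis replaces at most a fraction $s/\epsilon$ of it, which gives (R2). For almost every $\zeta$, (13) applies to $Q+\epsilon\zeta$. Translating the regions and averaging gives (R3).

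**Step 3: the reference for (a).** Define

$$Z(p)=\int_Ye^{(V(y)-p\cdot y)/\epsilon}dy,\qquad q_p(y)=\frac{e^{(V(y)-p\cdot y)/\epsilon}}{Z(p)},\qquad f(p)=\epsilon\log Z(p).$$

Then $u(p)=-\nabla f(p)$ is the mean of the density $q_p$. If $\Sigma(p)$ is its covariance matrix, which is positive definite, then

$$\nabla u(p)=-\Sigma(p)/\epsilon.\tag{14}$$

Since $\Sigma_{ii}\le1/4$, (R2) holds.

For (R1), let $\phi(y)=\Gamma(V;y,p)$. This function is convex, vanishes at some $y_0\in Y$, and satisfies $q_p\propto e^{-\phi/\epsilon}$. Put $I(s)=\int_Ye^{-s\phi}$. For $s'>s>0$, contracting $Y$ toward $y_0$ by the factor $s/s'$ and using convexity gives $I(s')\ge(s/s')^dI(s)$. Thus $s^dI(s)$ is nondecreasing. Its logarithmic derivative at $s=1/\epsilon$ gives $\int\phi\,q_p\le d\epsilon$. Jensen's inequality yields $\phi(u(p))\le d\epsilon$.

**Step 4: a random polyhedral function.** Let $\mathcal P$ be a Poisson process on $Y\times\mathbb R$ with intensity $\epsilon^{-1}e^{(V(y)-a)/\epsilon}\,dy\,da$, and put

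$$\varphi(p)=\max_{(y,a)\in\mathcal P}(a-p\cdot y).$$

Almost surely, $\mathcal P$ is nonempty and has finitely many points above each height. Only points within $2d$ of the greatest height can be maximal for $p\in\Lambda$. So step 1 applies on $\Lambda$.

In the coordinates $(y,s)$ with $s=a-p\cdot y$, the intensity is the product measure

$$q_p(y)\,dy\ \cdot\ \epsilon^{-1}Z(p)e^{-s/\epsilon}\,ds.$$

Hence, for fixed $p$, the maximizer is almost surely unique and $y(p)$ has density $q_p$. Also,

$$\mathbb P(\varphi(p)\le s)=\exp\big(-Z(p)e^{-s/\epsilon}\big).\tag{15}$$

In particular $u(p)=\mathbb Ey(p)$. By (13), (R3) holds with $M=\mathbb EM(\varphi)$, and it remains to bound this expectation.

**Step 5: counting.** Let $\Lambda'$ be a relatively open $k$-dimensional face of $\Lambda$, with set of free coordinates $I$. A vertex of the subdivision in $\Lambda'$ has at least $k+1$ maximal pieces. Since the intensity has a density, almost surely no $k+2$ pieces agree at a point of $\Lambda'$.

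Each vertex of the epigraph of $\varphi$ over $\Lambda$ therefore lies on exactly $d+1$ of its defining hyperplanes. A flag starting there is obtained by dropping these constraints one at a time, so there are at most $(d+1)!$ such flags.

At an interior vertex with maximal pieces $y_0,\dots,y_d$, every wall has weight at most $H^*=\max_{l,l'}\|y_l-y_{l'}\|_1$. At any other vertex, every wall has weight at most $d$. Thus

$$M(\varphi)\le(d+1)!\,\Big(\sum_{\text{interior vertices}}H^*+d\cdot\#\{\text{boundary vertices}\}\Big).\tag{16}$$

We use the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4). For a Poisson process $\mathcal P$ with $\sigma$-finite intensity $\nu$ and a measurable $\psi\ge0$, it states that

$$\mathbb E\sum_{X_0,\dots,X_k\in\mathcal P\text{ distinct}}\psi(X_0,\dots,X_k;\mathcal P)=\int\mathbb E\,\psi\big(x_0,\dots,x_k;\mathcal P\cup\{x_0,\dots,x_k\}\big)\,d\nu^{k+1}.$$

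Let $H\ge0$ be a symmetric function of $y_0,\dots,y_k$. Almost every tuple $(y_l,a_l)_{l=0}^k$ determines one pair $(p,s)$, with $p$ in the affine hull of $\Lambda'$, by the equations $a_l=s+p\cdot y_l$. It gives a vertex in $\Lambda'$ exactly when $p\in\Lambda'$ and $\varphi(p)\le s$.

Change variables from $(a_0,\dots,a_k)$ to $(s,p_I)$. The Jacobian is $|\mathrm{Det}|$, where $\mathrm{Det}$ is the determinant with rows $(1,y_{l,I})$. Let $\mathbb E_p$ denote expectation when $y_0,\dots,y_k$ are independent with density $q_p$. The Mecke formula and (15) give

$$\begin{aligned}\mathbb E\sum_{\text{vertices in }\Lambda'}H&=\frac{\epsilon^{-(k+1)}}{(k+1)!}\int_{\Lambda'}\mathbb E_p\big[H\,|\mathrm{Det}|\big]\int_{\mathbb R}\big(Z(p)e^{-s/\epsilon}\big)^{k+1}e^{-Z(p)e^{-s/\epsilon}}ds\,dp\\&=\frac{\epsilon^{-k}}{k+1}\int_{\Lambda'}\mathbb E_p\big[H\,|\mathrm{Det}|\big]\,dp,\end{aligned}$$

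because the inner integral equals $\epsilon\,k!$.

Expanding the square of the determinant and using independence of its rows gives

$$\mathbb E_p\mathrm{Det}^2=(k+1)!\,\det\mathbb E_p\big[(1,y_{0,I})^\top(1,y_{0,I})\big]=(k+1)!\,\det\Sigma_{II}(p).$$

By (14), the map $p_I\mapsto u_I(p)$ has negative definite Jacobian $-\Sigma_{II}/\epsilon$ on the convex set $\Lambda'$, so it is injective. Its image lies in $[0,1]^k$. Therefore $\int_{\Lambda'}\det\Sigma_{II}\,dp\le\epsilon^k$. The Cauchy–Schwarz inequality now yields

$$\mathbb E\sum_{\text{vertices in }\Lambda'}H\le\frac{\sqrt{(k+1)!}}{k+1}\,\epsilon^{-k/2}\Big(\int_{\Lambda'}\mathbb E_pH^2\,dp\Big)^{1/2}.\tag{17}$$

For $k\le d-1$, take $H=1$. The expected number of vertices in $\Lambda'$ is at most $\sqrt{d!\,2^d}\,\epsilon^{-(d-1)/2}$. This includes $k=0$, where there is one vertex.

For $k=d$, take $H=H^*$. We have $(H^*)^2\le2d\sum_l\|y_l-u(p)\|_2^2$, so $\mathbb E_p(H^*)^2\le2d(d+1)\operatorname{tr}\Sigma(p)$. By (14) and $0\le u_i\le1$,

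$$\int_\Lambda\Sigma_{ii}\,dp=\epsilon\int_\Lambda(-\partial_iu_i)\,dp\le2^{d-1}\epsilon.$$

Hence $\int_\Lambda\mathbb E_p(H^*)^2dp\le d^2(d+1)2^d\epsilon$, and (17) is at most $d\sqrt{d!\,2^d}\,\epsilon^{-(d-1)/2}$.

The cube has $3^d$ faces, counting its interior. Using $(d+1)!\le2d^d$ and $d!\le d^d$ in (16),

$$\mathbb EM(\varphi)\le(d+1)!\,3^d\,d\sqrt{d!\,2^d}\;\epsilon^{-(d-1)/2}\le2d\,(3\sqrt2\,d^{3/2})^d\,\epsilon^{-(d-1)/2}\le\kappa_d\,\epsilon^{-(d-1)/2}.\qquad∎$$

### Proof of Lemma 1

Suppress $n$ and $t$. Let $(x,y)$ be the solution of (2) from $r$, and write $U=V_t^*(\cdot,\xi_t)$ and $V=V_t(\cdot,W_t)$. Dual feasibility and complementary slackness give

$$(A^x)^\top\eta=c,\qquad(A^y)^\top\eta=\lambda,\qquad c\cdot x+\lambda\cdot y=\eta\cdot(b+A^rr).$$

So for any $r'\in Y$ and $(x',y')\in\mathcal X(r',\xi)$,

$$c\cdot x'+\lambda\cdot y'\le\eta\cdot(b+A^rr')=c\cdot x+\lambda\cdot y+v\cdot(r'-r).$$

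By (3), $V(y')\le V(y)+\lambda\cdot(y'-y)+\Phi$. Adding the two inequalities and maximizing over $(x',y')$ gives

$$U(r')\le U(r)-\Delta+\Phi+v\cdot(r'-r).\tag{18}$$

It remains to replace $v$ by $\hat v$. Given $r'$, form $r''\in Y$ by resetting $r'_i$ to $r_i$ whenever $(v_i-\hat v_i)(r_i'-r_i)>0$. For those coordinates, $\hat v_i(r_i'-r_i)=|r_i'-r_i|$. Using (A2), and then $(v-\hat v)\cdot(r''-r)\le0$,

$$U(r')-\hat v\cdot(r'-r)\le U(r'')-\hat v\cdot(r''-r)\le U(r'')-v\cdot(r''-r).$$

By (18), the right side is at most $U(r)-\Delta+\Phi$. Maximizing over $r'$ proves the lemma. ∎

### Proof of Lemma 2

Write $V=V_t(\cdot,W_t^n)$, $U=V^*_{t+1}(\cdot,\xi^n_{t+1})$, $y=R_t^n$ and $\mu=\mu_t^n$. Convexity of $\Gamma$ in the price, identity (4) and (R1) give

$$\begin{aligned}\Phi_t^n&\le\sum_p\mu(p)\,\Gamma(V;y,p)\\&\le d\epsilon+\sum_p\mu(p)\big[V(u(p))-V(y)-p\cdot(u(p)-y)\big]\\&=d\epsilon+\chi_t^n+\sum_p\mu(p)\big[U(u(p))-U(y)-p\cdot(u(p)-y)\big].\end{aligned}$$

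By (3), $U(u(p))-U(y)\le\Psi^n_{t+1}+\hat v^n_{t+1}\cdot(u(p)-y)$. Substituting this proves the lemma. ∎

### Proof of Lemma 3

**The projection.** A single point is a region. For a block $(i,P,\alpha)$, put unit weight on it and on each block $(i,\{p\},\alpha)$ with $p\in G_i\setminus P$. This vector satisfies (5) with $F(p)=-p_i$. Summing over blocks shows that $\mathcal C$ contains a strictly positive vector.

For $z>0$, the function $\mathcal D(\cdot,z)$ is strictly convex and coercive, and its derivative in a coordinate tends to $-\infty$ as that coordinate tends to zero. So $\Pi_{\mathcal C}(z)$ exists, is unique and is strictly positive. Its first-order optimality condition gives

$$\mathcal D(\theta^*,\Pi_{\mathcal C}(z))\le\mathcal D(\theta^*,z)-\mathcal D(\Pi_{\mathcal C}(z),z)\le\mathcal D(\theta^*,z)\qquad\text{for all }\theta^*\in\mathcal C.\tag{19}$$

**The comparison vector.** For $s\in[0,1]$, apply (R3) to $\bigcup_i(G_i+she_i)$ and translate the regions of device $i$ by $-she_i$. This writes the array $\big(u_i(p+she_i)\big)_{i,\,p\in G_i}$ as a nonnegative combination of block indicators with total weight at most $M$. Such arrays form a compact convex set. That set therefore contains the average

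$$\int_0^1u_i(p+she_i)\,ds=D_if(p).$$

Fix an admissible stepsize $\alpha$, and place the resulting weights on the blocks with this stepsize. We obtain $\theta^*\in\mathcal C$ with potential $f$ and $\sum_j\theta_j^*\le M$. Since $D_if\le1$ and blocks are nonempty, every $\theta_j^*\le1$.

**One update.** Let $\theta$ be the current weights, $F$ their potential, and $y=R_t^n$. By (5) and (6),

$$\theta\cdot g=\sum_p\mu(p)\sum_i(\hat v_i-p_i)\,D_iF(p^{(i)}).\tag{20}$$

The same identity holds for $\theta^*$ and $f$.

If $\mu(p)>0$, complementary slackness shows that $p$ minimizes $F(p)+p\cdot y$ over $G$. When $\hat v_i>p_i$, comparison with $p+he_i$ gives $D_iF(p^{(i)})\le y_i$. When $\hat v_i<p_i$, comparison with $p-he_i$ gives $D_iF(p^{(i)})\ge y_i$. Therefore

$$\theta\cdot g\le\sum_p\mu(p)\,(\hat v-p)\cdot y.$$

Next, $D_if(p^{(i)})$ is the average of $u_i$ over a segment of length $h$, parallel to $e_i$, with endpoint $p$. By (R2) it is within $h/(2\epsilon)$ of $u_i(p)$. Since $|\hat v_i-p_i|\le2$,

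$$\theta^*\cdot g\ge\sum_p\mu(p)\,(\hat v-p)\cdot u(p)-\frac d{K\epsilon}.$$

Together these give

$$\mathcal E_t^n\le d\epsilon+\frac d{K\epsilon}+(\theta^*-\theta)\cdot g.\tag{21}$$

Jensen's inequality in (6) also gives

$$\sum_j\theta_j^*g_j^2\le4\sum_p\mu(p)\sum_iD_if(p^{(i)})\le4d.$$

We have $|\alpha_jg_j|\le1/2$, and $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. For $z$ as in step 3b,

$$\mathcal D(\theta^*,\theta)-\mathcal D(\theta^*,z)=\sum_j\Big(\frac{\theta_j^*}{\alpha_j}\log(1+\alpha_jg_j)-\theta_jg_j\Big)\ge(\theta^*-\theta)\cdot g-4d\alpha.\tag{22}$$

**Summation.** By (8) and $\theta_j^*\le1$, we have $\mathcal D(\theta^*,z^0)\le1+M\ell/\alpha$. Sum (22) over at most $K$ updates and use (19). With (21), this gives

$$\sum\mathcal E_t^n\le d\epsilon K+d/\epsilon+1+M\ell/\alpha+4d\alpha K.$$

Let $\alpha^*=\sqrt{M\ell/(4dK)}$. Since $M\ge d$ and $\ell\ge1$, we have $\alpha^*\ge1/(2K)$.

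If $\alpha^*\le1/4$, there is an admissible $\alpha\in[\alpha^*/2,\alpha^*]$. For this choice, the last two terms total at most $6\sqrt{dKM\ell}$.

If $\alpha^*>1/4$, then $2dK\le4\sqrt{dKM\ell}$, and (10) follows from the trivial bound $\mathcal E_t^n\le d\epsilon+2d$. ∎

### Proof of Theorem 1

**Part (a).** Lemmas 1 and 2 give $\Phi_s^n+\Delta^n_{s+1}\le\Phi^n_{s+1}+\mathcal E_s^n+\chi_s^n$. Since $V_T=0$ and $\lambda_T^n=0$, we have $\Phi_T^n=0$. Hence

$$\Phi_t^n+\sum_{s>t}\Delta_s^n\le\sum_{s=t}^{T-1}(\mathcal E_s^n+\chi_s^n).\tag{23}$$

We now choose the references. Let $\beta=(d+1)/(d+3)$. For an epoch of length $K$, put

$$\bar\epsilon=25d^3\Big(\frac{\log K}K\Big)^{2/(d+3)},\qquad\epsilon=\min(\bar\epsilon,1),$$

and use Proposition 2(a), so that $M=\kappa_d\epsilon^{-(d-1)/2}\ge d$.

If $\bar\epsilon\le1$, then $\epsilon^{(d+3)/2}=25d^3\kappa_d(\log K)/K\ge\kappa_d\ell/K$. Thus $1\le M\ell\le K\epsilon^2$, and (10) is at most $9dK\bar\epsilon$. If $\bar\epsilon>1$, the same bound follows from $\mathcal E_s^n\le3d$. So each epoch contributes at most

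$$225\,d^4K^\beta(\log K)^{1-\beta}.$$

Suppose that the pair $(s,w)$ is visited $n_w\ge1$ times in $N$ iterations. Its epoch of length $K$ starts after $K-2$ updates, so every epoch entered has $K\le2n_w$. For $1/2\le\beta\le1$, summing over these epochs gives

$$\sum K^\beta\le\frac{(2n_w)^\beta}{1-2^{-\beta}}\le5n_w^\beta.$$

Also $\sum_wn_w^\beta\le|\mathcal W|^{1-\beta}N^\beta$. On every sample path, the sum of the terms $\mathcal E_s^n$ in (23) over $n\le N$ is therefore at most (11).

In a finite model, use Proposition 2(b) with $\epsilon=K^{-1/2}$ and $M=M^*$. Then (10) equals

$$2d\sqrt K+1+24d^2\sqrt{M^*K\log K}\le28d^2\sqrt{M^*K\log K}.$$

The same summation with $\beta=1/2$ gives (12).

By (9), the remaining terms are at most $NT$ martingale differences, each bounded by $2d$. Taking expectations gives the first bound. The Azuma–Hoeffding inequality shows that their sum exceeds $2d\sqrt{2NT\log(1/\delta)}$ with probability at most $\delta$. Rescaling restores $L$.

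**Part (b).** The decisions of iteration $n$ use only the approximations in force at its start, and these are independent of its sample path. By part (a) and the choice of $\tau_k$,

$$\mathbb E\int\Phi_t^{[k]}(\omega)\,\mathbb P(d\omega)=2^{1-k}\sum_{n=2^{k-1}+1}^{2^k}\mathbb E\,\Phi_t^n\le\frac{2\delta_k}{k^2}.$$

By Tonelli's theorem, with probability one, $\sum_k\Phi_t^{[k]}(\omega)/\delta_k<\infty$ for almost every $\omega$. The terms of this series tend to zero. Continuity of $\Gamma$ then gives $\Gamma(V_t(\cdot,W_t(\omega));R^*,\lambda^*)=0$ at every accumulation point. ∎

### Proof of Theorem 2

We use Assouad's method (see Tsybakov, 2009). By scaling, it suffices to treat $L=2$.

**The models.** Let

$$q=4m^2,\qquad\epsilon=\frac1{2q},\qquad\mathcal Z=\Big\{0,\frac1m,\dots,\frac{m-1}m\Big\}^{d-1}.$$

For $d=1$, the set $\mathcal Z$ has one element. Write a storage vector as $(z,s)\in[0,1]^{d-1}\times[0,1]$. A model is specified by signs $\sigma(t,w,z')\in\{-1,1\}$ for $t<T$, $w\in\mathcal W$ and $z'\in\mathcal Z$.

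The variables $W_t$, $z_t$ and $\zeta_t$ are all independent. The first two are uniform on $\mathcal W$ and $\mathcal Z$, and

$$\mathbb P(\zeta_t=j/q)=\frac1q\cos^2\frac{\pi j}{2q},\qquad j=-q,\dots,q.$$

These probabilities sum to one, and $\mathbb E\zeta_t=0$.

In period $t$, outgoing storage must have the form $(z_t,s)$, with $s\in[0,1]$ chosen freely. The dispatch variable $x$ is a scalar with $c_t=1$. In period 0 we require $x=0$. In period $t+1$, from incoming storage $(z,s)$, we require $x\ge-2d$ and

$$x\le\|z'\|_2^2-2z'\cdot z+\big(\epsilon\,\sigma(t,W_t,z')+\zeta_{t+1}\big)s\qquad\text{for all }z'\in\mathcal Z.\tag{24}$$

Each right side is at least $-d$, so (A1) holds and the lower bound on $x$ is never active. The value $V^*_{t+1}$ is the least right side in (24), plus a term that does not depend on $(z,s)$. All coefficients of $(z,s)$ lie in $[-2,2]$, so (A2) holds.

Program (2) separates into a problem in $x$ and a problem in $(y,\nu)$. We let the solver break ties in the second problem using only that problem's data.

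**The feedback.** The right side of (24) equals

$$\|z-z'\|_2^2+\epsilon\,\sigma(t,W_t,z')\,s-\|z\|_2^2+\zeta_{t+1}s.$$

If $\|z-z_t\|_\infty\le1/(4m)$ and $z'\ne z_t$, then

$$\|z-z'\|_2^2-\|z-z_t\|_2^2\ge\frac1{2m^2}>2\epsilon.$$

So in every permitted call, $z'=z_t$ is the only active row of (24), and its multiplier is 1. Everything returned in period $t+1$ is a function of the query, of $z_t$ and $z_{t+1}$, and of the single observation

$$O_t=\epsilon\,\sigma(t,W_t,z_t)+\zeta_{t+1}.$$

The same computation shows that $V_t((z_t,s),W_t)$ is affine in $s$ with slope $\epsilon\sigma$, where $\sigma=\sigma(t,W_t,z_t)$. Hence $\Delta_t=\epsilon(1-s)$ if $\sigma=1$, and $\Delta_t=\epsilon s$ if $\sigma=-1$.

**The testing bound.** The two possible laws of $O_t$ differ by a shift of $1/q$. Their Hellinger affinity is

$$\frac1q\sum_{j=-q}^{q-1}\cos\frac{\pi j}{2q}\cos\frac{\pi(j+1)}{2q}=\cos\frac\pi{2q}=\cos\pi\epsilon.$$

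For $k$ independent observations, the total variation distance is therefore at most

$$\sqrt{1-\cos^{2k}\pi\epsilon}\le\pi\epsilon\sqrt k.$$

Draw the signs independently and uniformly, and fix $n\le N$ and $t<T$. Condition on all the variables $W$ and $z$ and on the algorithm's internal randomness. Condition also on the signs and observations of all triples other than $(t,W_t^n,z_t^n)$. The decision $s$ is then a function of the $k$ earlier observations of this triple. Let $\mathbb E_+$ and $\mathbb E_-$ denote conditional expectation under its two signs. The conditional expected loss is

$$\frac\epsilon2\big(1-\mathbb E_+s+\mathbb E_-s\big)\ge\frac\epsilon2\big(1-\pi\epsilon\sqrt k\big).$$

Now $\mathbb Ek\le N/(|\mathcal W|m^{d-1})\le m^4$, so $\pi\epsilon\,\mathbb E\sqrt k\le\pi/8<1/2$. Therefore

$$\mathbb E\Delta_t^n\ge\frac\epsilon4=\frac1{32m^2}.$$

Sum over $n\le N$ and $t<T$, and use $m\le2(N/|\mathcal W|)^{1/(d+3)}$. The expected regret, averaged over the signs, is at least

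$$\frac{TN}{128}\Big(\frac{|\mathcal W|}N\Big)^{2/(d+3)}.$$

Some choice of signs attains at least this average, which is the stated bound for $L=2$. ∎

## References

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007), 'Improved second-order bounds for prediction with expert advice', *Machine Learning* **66**, 321–352.

Chen, L., Luo, H. and Wei, C.-Y. (2021), 'Impossible tuning made possible: A new expert algorithm and its applications', *Conference on Learning Theory*.

Dudley, R. M. (1974), 'Metric entropy of some classes of sets with differentiable boundaries', *Journal of Approximation Theory* **10**, 227–236.

Jiang, D. R. and Powell, W. B. (2015), 'An approximate dynamic programming algorithm for monotone value functions', *Operations Research* **63**(6), 1489–1511.

Kalai, A. T. and Vempala, S. (2006), 'Simulated annealing for convex optimization', *Mathematics of Operations Research* **31**(2), 253–266.

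Klartag, B. (2006), 'On convex perturbations with a bounded isotropic constant', *Geometric and Functional Analysis* **16**, 1274–1290.

Kushner, H. J. and Dupuis, P. (2001), *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd edn, Springer.

Lan, G. (2022), 'Complexity of stochastic dual dynamic programming', *Mathematical Programming* **191**, 717–754.

Last, G. and Penrose, M. (2017), *Lectures on the Poisson Process*, Cambridge University Press.

Leclère, V. (2026), 'SDDP has polynomial iteration complexity in the horizon', arXiv:2610.12713.

Liang, H., Cheng, J., Sinclair, S. R. and Du, Y. (2026), 'Is pure exploitation sufficient in exogenous MDPs with linear function approximation?', arXiv:2601.20694.

Maddison, C. J., Tarlow, D. and Minka, T. (2014), 'A* sampling', *Advances in Neural Information Processing Systems* **27**.

Maran, D., Salaorni, D. and Restelli, M. (2026), 'Learning in Markov decision processes with exogenous dynamics', arXiv:2603.02862.

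McKenzie, L. W. (1976), 'Turnpike theory', *Econometrica* **44**(5), 841–865.

Nascimento, J. M. and Powell, W. B. (2009), 'An optimal approximate dynamic programming algorithm for the lagged asset acquisition problem', *Mathematics of Operations Research* **34**(1), 210–237.

Nascimento, J. M. and Powell, W. B. (2012), 'An optimal approximate dynamic programming algorithm for the economic dispatch problem with grid-level storage', manuscript, Princeton University.

Nascimento, J. M. and Powell, W. B. (2013), 'An optimal approximate dynamic programming algorithm for concave, scalar storage problems with vector-valued controls', *IEEE Transactions on Automatic Control* **58**(12), 2995–3010.

Pereira, M. V. F. and Pinto, L. M. V. G. (1991), 'Multi-stage stochastic optimization applied to energy planning', *Mathematical Programming* **52**, 359–375.

Powell, W. B., Ruszczyński, A. and Topaloglu, H. (2004), 'Learning algorithms for separable approximations of discrete stochastic optimization problems', *Mathematics of Operations Research* **29**(4), 814–836.

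Salas, D. F. and Powell, W. B. (2018), 'Benchmarking a scalable approximate dynamic programming algorithm for stochastic control of grid-level energy storage', *INFORMS Journal on Computing* **30**(1), 106–123.

Sauer, N. (1972), 'On the density of families of sets', *Journal of Combinatorial Theory, Series A* **13**, 145–147.

Schneider, R. and Weil, W. (2008), *Stochastic and Integral Geometry*, Springer.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

Zhang, S. and Sun, X. A. (2022), 'Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization', *Mathematical Programming* **196**, 935–985.
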